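# On the Convergence of Regularised Super-Twisting Loops under Fast Periodic Perturbations: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the limit-cycle theorem of Papageorgiou and Edwards for super-twisting loops regularised by a boundary layer. If the gains are positive, the integral gain exceeds the modulus of the mean perturbation rate, and the perturbation period is below an explicit threshold, then all trajectories converge to one stable periodic solution. An energy estimate drives them into the layer, where the distance between any two of them decreases. Neither averaging theory nor finite-time stability results are used, and the original lower bound on the proportional gain is not needed. The threshold depends on the gains, on the bound and mean of the perturbation rate, and on the layer width. The last dependence is shown to be unavoidable.

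*Keywords:* super-twisting control; regularisation; periodic perturbations; Liénard systems; contractive maps

## 1 Introduction

The super-twisting sliding mode controller [1] is widely used because it rejects perturbations of bounded rate with a continuous control signal. Its finite-time stability was established by strict Lyapunov functions in [2], and an exact stability criterion was given in [3]. These results need an integral gain above the bound on the perturbation rate. A loop with a smaller integral gain is called *under-tuned*.

Under-tuned loops with periodic perturbations were studied by Papageorgiou and Edwards [4]. Their main result is that the regularised loop converges to a limit cycle if the period is small and the gains are large enough relative to the *mean* perturbation rate. Their argument combines the Lyapunov function of [2], the criterion of [3], an estimate of the regularisation error, and the averaging theorem [5, Theorem 4.1.1]. The same argument accompanies the experiments in [6], and no other proof is known to the present author. Arbitrarily long periods are treated in [7], where the announced conclusion is ultimate boundedness rather than convergence to a cycle.

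Here the loop is viewed as a forced Liénard system, and the ideas used are classical. Absorbing a primitive of the forcing into the state and adding a small cross term to the energy are standard in the boundedness theory of such systems [8]. The decrease of the distance between solutions under a linear restoring force goes back to Levinson [9]. The fixed-point argument is Edelstein's [10], and it is reproduced in full. Trapping followed by contraction was also recently used in place of averaging by Karafyllis and Krstic [11], for $C^1$ systems with a negative mean logarithmic-norm bound. No contraction rate is needed below.

The contribution is a self-contained proof built from these ideas. For a fixed layer width and an integral gain above the modulus of the mean perturbation rate:

- Global convergence to a stable cycle is proven for small periods and any positive proportional gain, from one energy inequality and one distance identity.
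- The admissible periods and the size of this cycle are bounded explicitly.

Section 2 recalls the system and the theorem. Section 3 contains its proof (Propositions 1 and 2) and the bound on the cycle. Section 4 discusses tuning and shows that the period threshold must depend on the layer width. Section 5 concludes.

## 2 Preliminaries

Let $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$. For a layer width $\delta>0$, the regularised closed loop of [4] is

$$
\begin{aligned}
\dot x_1&=-k_1|x_1|^{1/2}\operatorname{sat}(x_1/\delta)+x_2,\\
\dot x_2&=-k_2\operatorname{sat}(x_1/\delta)+q(t),
\end{aligned}\tag{1}
$$

where $x_1$ is the control error and $q$ is the perturbation rate.

**Assumption 1.** The function $q$ is continuous and $T$-periodic, $|q|\le L$, $k_1>0$ and $0<k_2<L$.

Write $\bar q=\frac1T\int_0^Tq\,dt$. The theorem to be proven [4, Proposition 2] states that, if $q$ is Lipschitz and

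$$
k_2>|\bar q|,\tag{2}
$$

$$
k_1\ge1.8\sqrt{k_2+|\bar q|},\tag{3}
$$

then there is $\varepsilon_1>0$ such that for $T<\varepsilon_1$ the trajectories of (1) converge to a limit cycle of period $T$. Condition (3) and the Lipschitz property of $q$ will not be used.

Measure $t$, $x_1$, $x_2$ and $q$ in the respective units

$$
\sqrt{\delta/k_2},\qquad\delta,\qquad\sqrt{k_2\delta},\qquad k_2.\tag{4}
$$

Keeping the same letters, (1) becomes the *normalised system*

$$
\dot x_1=x_2-F(x_1),\qquad\dot x_2=-\operatorname{sat}(x_1)+q(t),\tag{5}
$$

with $F(s)=k|s|^{1/2}\operatorname{sat}(s)$ and $k=k_1/\sqrt{k_2}$. The layer is now $|x_1|\le1$, and (2) reads $|\bar q|<1$. The function $F$ is strictly increasing and $2k$-Lipschitz. In particular, solutions are unique, exist for all time, and depend continuously on their initial values.

## 3 Closed-loop system analysis

Inside the layer the restoring force in (5) is linear, which makes solutions easy to compare. The first step is therefore to bring every solution into the layer.

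Assume $|\bar q|<1$, put $r=(1-|\bar q|)/2$, and define

$$
f(s)=F(\bar q+s)-F(\bar q),\qquad h(s)=\operatorname{sat}(\bar q+s)-\bar q,\qquad p(t)=\int_0^t(q-\bar q)\,d\tau .
$$

Both $f$ and $h$ are nondecreasing and have the sign of $s$. Moreover, $|h|\le2$, and $h(s)=s$ for $|s|\le r$. The function $p$ is $T$-periodic with $p(0)=0$ and $|\dot p|\le2L$, so $|p|\le LT$. Fix the constants

$$
M=2k+3,\qquad\rho=\frac{r^2}{8M},\qquad m=\rho\min\{f(\rho),-f(-\rho)\},\qquad\varepsilon=\frac{m}{4M^2}.\tag{6}
$$

They depend only on $k$ and $\bar q$, and $0<\varepsilon\le\rho\le r^2/24$. Finally, let

$$
z_1=x_1-\bar q,\qquad z_2=x_2-F(\bar q)-p(t)-\varepsilon h(z_1),\qquad V(t,x)=\int_0^{z_1}h(s)\,ds+\frac{z_2^2}{2}.
$$

The integral equals $z_1^2/2$ for $|z_1|\le r$ and exceeds $r^2/2$ otherwise. Hence

$$
V\le r^2/2\quad\Longrightarrow\quad|z_1|,|z_2|\le r\quad\Longrightarrow\quad|x_1|\le1-r.\tag{7}
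$$

**Proposition 1.** *Consider (5) under Assumption 1, with $|\bar q|<1$ and $LT\le\varepsilon$. Every solution reaches the set $V\le r^2/2$ in finite time, and no solution leaves it.*

**Proof.** Write $f,h$ for $f(z_1),h(z_1)$ and put $e=f-\varepsilon h-p$. Since $|p|\le\varepsilon$, one has $|e|\le|f|+3\varepsilon$. Let $\chi=1$ if $|x_1|<1$ and $\chi=0$ otherwise. Then $\frac{d}{dt}h(z_1)=\chi\dot z_1$, except at the isolated instants where $|x_1|=1$ and $\dot x_1\ne0$. Thus, almost everywhere,

$$
\dot z_1=z_2-e,\qquad\dot z_2=-h-\varepsilon\chi(z_2-e).
$$

Since $\varepsilon h^2+hp\le3\varepsilon|h|$ and $z_2e\le(z_2^2+e^2)/2$,

$$
\dot V=-he-\varepsilon\chi z_2(z_2-e)\le-hf+\varepsilon\Big[3|h|+\frac\chi2\big(e^2-z_2^2\big)\Big].\tag{8}
$$

Suppose that $V\ge r^2/2$. There are two cases.

If $|z_1|\ge\rho$, then $hf\ge m$. When $\chi=1$, one has $|f|\le2k$ and so $|e|\le M$. The bracket in (8) is therefore at most $6+M^2/2\le2M^2$, which gives $\dot V\le-m/2$.

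If $|z_1|<\rho$, then $\chi=1$, $h=z_1$, $z_2^2\ge r^2-\rho^2$ and $|e|\le M\rho=r^2/8$. The bracket is at most
$$
3\rho+\frac{e^2+\rho^2-r^2}{2}\le\frac{r^2}{8}+\frac{r^4}{64}-\frac{r^2}{2}\le-\frac{r^2}{4}.
$$
Since $hf\ge0$, this gives $\dot V\le-\varepsilon r^2/4$.

Along a solution, $V$ is locally Lipschitz, and it decreases at least at a fixed positive rate while $V\ge r^2/2$. Both claims follow. ∎

The main result can now be stated, in the original units.

**Proposition 2.** *Let $\delta>0$, and let Assumption 1 and condition (2) hold. Take $\varepsilon$ from (6); it depends only on $k_1/\sqrt{k_2}$ and $\bar q/k_2$. If*

$$
0<T<\varepsilon_1:=\frac{\varepsilon\sqrt{k_2\delta}}{L},\tag{9}
$$

*then (1) has a unique $T$-periodic solution $\gamma$. It is Lyapunov stable, and every solution satisfies $x(t)-\gamma(t)\to0$ as $t\to\infty$. If $T$ is the least period of $q$, it is also the least period of $\gamma$.*

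**Proof.** In the units (4), condition (9) reads $LT<\varepsilon$, so Proposition 1 applies. Let $P:x(0)\mapsto x(T)$ be the period map of (5) and let $K=\{x:V(0,x)\le r^2/2\}$. This set is nonempty, and it is compact by (7). Since $V$ is $T$-periodic in $t$, Proposition 1 shows that $P(K)\subset K$ and that every solution has $x(nT)\in K$ for all large $n$. Solutions starting in $K$ at time $0$ stay in the layer.

While two solutions $x,y$ lie in the layer, their Euclidean distance obeys

$$
\frac{d}{dt}\,\frac12\|x-y\|^2=-(x_1-y_1)\big(F(x_1)-F(y_1)\big)\le0.\tag{10}
$$

If the distance is constant on $[0,T]$, then $x_1\equiv y_1$ there, because $F$ is strictly increasing. The first equation of (5) then gives $x_2\equiv y_2$. Consequently,

$$
\|P\xi-P\eta\|<\|\xi-\eta\|\qquad\text{for distinct }\xi,\eta\in K.\tag{11}
$$

Let $\xi^*$ minimise $\|P\xi-\xi\|$ over $K$. Then $P\xi^*=\xi^*$, since otherwise $P\xi^*$ would give a smaller value. Let $\gamma$ be the $T$-periodic solution with $\gamma(0)=\xi^*$.

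For $\xi\in K$, the distances $\|P^n\xi-\xi^*\|$ decrease to a limit $d$. A limit point $\eta\in K$ of $P^n\xi$ satisfies $\|\eta-\xi^*\|=d=\|P\eta-\xi^*\|$. By (11), $\eta=\xi^*$ and $d=0$. Together with (10), this proves that every solution converges to $\gamma$. In particular, there is no other $T$-periodic solution.

By (7), the disc of radius $r$ about $\gamma(t)$ lies in the layer. So (10) shows that a distance to $\gamma$ smaller than $r$ can never increase, which proves stability. Finally, $q=\dot\gamma_2+\operatorname{sat}(\gamma_1)$, so every period of $\gamma$ is a period of $q$. ∎

**Remark 1.** This completes the proof of [4, Proposition 2]. Avoiding averaging also removes a technical difficulty. The theorem in [5] gives a local conclusion near a hyperbolic equilibrium and assumes a $C^2$ field. The field in (1) is not $C^1$, and for $\bar q=0$ the Jacobian of its average at the origin has the eigenvalues $\pm i\sqrt{k_2/\delta}$.

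The argument in [4] also asserts that the cycle has size $O(T)$. This is recovered next. The reference point is the equilibrium of the averaged system,
$$
\bar x_1=\delta\bar q/k_2,\qquad\bar x_2=k_1|\bar x_1|^{1/2}\bar q/k_2,
$$
which is the origin when $\bar q=0$.

**Proposition 3.** *Under the hypotheses of Proposition 2, $|\gamma_1-\bar x_1|\le LT^2/12$ and $|\gamma_2-\bar x_2|\le LT$.*

**Proof.** Both bounds are unchanged by (4), so consider (5), where $L>1$ and $T<1$. Put $w=\gamma_1-\bar q$. Since $\dot\gamma_2=-w+q-\bar q$, the mean of $w$ is zero. Multiply $\dot w=\gamma_2-F(\gamma_1)$ by $\dot w$ and integrate over a period. The term $F(\gamma_1)\dot\gamma_1$ integrates to zero, leaving

$$
\int_0^T\dot w^2\,dt=-\int_0^Tw\dot\gamma_2\,dt=\int_0^T(w^2-wq)\,dt.
$$

Wirtinger's inequality for $T$-periodic functions of zero mean states that $\|w\|_2\le\frac{T}{2\pi}\|\dot w\|_2$ in $L^2(0,T)$. Hence $\big(1-\frac{1}{4\pi^2}\big)\|\dot w\|_2\le\frac{LT^{3/2}}{2\pi}$. As $w$ has a zero,

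$$
\max|w|\le\frac12\int_0^T|\dot w|\,dt\le\frac{\sqrt T}{2}\|\dot w\|_2\le\frac{LT^2}{4\pi-1/\pi}\le\frac{LT^2}{12}.
$$

At the maximum and the minimum of $\gamma_1$ one has $\gamma_2=F(\gamma_1)$. Thus $\gamma_2$ takes the intermediate value $F(\bar q)=\bar x_2$. The second bound follows from periodicity and $|\dot\gamma_2|\le1+L\le2L$. ∎

## 4 Tuning guidelines

Within the range (9), the integral gain only has to exceed $|\bar q|$, and any $k_1>0$ is admissible. The error then satisfies

$$
\limsup_{t\to\infty}|x_1(t)|\le\frac{\delta|\bar q|}{k_2}+\frac{LT^2}{12}.
$$

A thinner layer reduces the first term, but it also shrinks the range (9). The constant $\varepsilon$ is very conservative and has not been optimised. The factor $\sqrt\delta$ in (9), however, cannot be improved, as the following parametric-resonance example shows. It plays no part in the proofs above.

**Proposition 4.** *For all $k_1,k_2>0$ there are $L>k_2$, $c>0$ and $\bar q\in(0,k_2)$ with the following property. For every $\delta>0$, some Lipschitz $q$ with period $T=c\sqrt\delta$, mean $\bar q$ and $|q|\le L$ gives (1) an unstable $T$-periodic solution.*

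**Proof.** By (4), one example for (5) is enough. For $N>1$, take a smooth periodic function $s(t)\ge0$ which equals $0$ on $[0,\pi/2]$, rises to $N$ in time $1/N$, stays there for time $3$, and returns to $0$ in time $1/N$. Let each transition take the value $1$ at exactly one instant, with $\dot s=0$ there. Define

$$
\gamma_1=s^2,\qquad\gamma_2=\dot\gamma_1+F(\gamma_1),\qquad q=\dot\gamma_2+\operatorname{sat}(\gamma_1).
$$

Then $\gamma$ solves (5). The derivative of $F(\gamma_1)=k\min\{s^3,s\}$ is continuous and piecewise smooth, so $q$ is Lipschitz. Its mean is that of $\operatorname{sat}(\gamma_1)$, which lies in $(0,1)$.

The difference between another solution and $\gamma$ solves a linear system whose coefficients are difference quotients. As the initial difference tends to zero, these converge boundedly and almost everywhere to

$$
A(t)=\begin{bmatrix}-F'(\gamma_1)&1\\-\operatorname{sat}'(\gamma_1)&0\end{bmatrix}.
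$$

So the period map is differentiable at $\gamma(0)$, and its derivative is the monodromy matrix of $A$. The matrix $A$ is bounded uniformly in $N$. The pair $(F',\operatorname{sat}')$ equals $(0,1)$ where $s=0$ and $(k/(2N),0)$ where $s=N$. As $N\to\infty$, the monodromy matrix therefore tends to

$$
\begin{bmatrix}1&3\\0&1\end{bmatrix}\begin{bmatrix}0&1\\-1&0\end{bmatrix}=\begin{bmatrix}-3&1\\-1&0\end{bmatrix},
$$

which has the eigenvalue $-(3+\sqrt5)/2<-1$. For large $N$, $\gamma$ is unstable by linearisation. Fix such an $N$ and any $L>\max\{1,\max|q|\}$. ∎

**Remark 2.** If $k_1\ge1.8\sqrt{2k_2}$, this example satisfies both (2) and (3). Hence, even under the original gain conditions, no threshold independent of $\delta$ can guarantee a unique stable cycle. Like the conclusion of [4, Proposition 2], the results above concern the regularised loop. Nothing is claimed for the discontinuous one.

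## 5 Conclusions

The limit-cycle theorem for regularised under-tuned super-twisting loops was proven from the energy inequality (8) and the distance identity (10). For a fixed layer width, $k_1>0$, $k_2>|\bar q|$ and a period satisfying (9), every trajectory converges to one stable periodic solution, whose error component deviates from its mean by at most $LT^2/12$. The threshold has the correct order in the layer width. Its best constant, and conditions for convergence to cycles that leave the layer, were not determined.
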